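\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\OO}{\mathcal O}
\newcommand{\bp}{\mathbf p}

\title[Existence in mixed-integer cubic optimization]{Mixed-integer cubic optimization: all upper semicomputable optimal values occur, and existence of optimal solutions is $\Sigma^0_2$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a polynomial of degree three with rational coefficients, to be minimized on $\N^p\times\R_+^q$. If it is bounded from below and $p=0$ or $q=0$, the infimum is attained and is an algebraic number. We determine what can happen when both kinds of variables are present. The finite optimal values are exactly the upper semicomputable real numbers. The bounded value functions, with the parameters entering the objective, are exactly the bounded upper semicomputable functions. The existence of an optimal solution is $\Sigma^0_2$-complete, and so cannot be decided even with an oracle for the halting problem. This holds already for one cubic with one integer parameter that is positive on the feasible set. The proofs rest on a degree three analogue, for open subsets of $\R^n$, of the Davis--Putnam--Robinson--Matiyasevich theorem.
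\end{abstract}
\maketitle

\section{Introduction}

When does an optimization problem that is bounded from below have an optimal solution?

Over a nonempty polyhedron the answer is ``always'' if the degree of the objective is small. In 1956, Frank and Wolfe \cite{FW} proved this for quadratic functions. In 1982, Andronov, Belousov and Shironin \cite{ABS} (see also \cite{Klatte}) proved it for cubic functions. In 2002, Belousov and Klatte \cite{BK} treated convex polynomials. In degree four attainment can fail, and Ahmadi and Zhang \cite{AZ} showed that testing it is NP-hard.

In 2023, Lee, Lee and Ph\d{a}m \cite{LLP}, extending \cite{Pham}, gave a complete answer for lower semi-continuous semi-algebraic problems under a qualification condition. The optimal value is the least of finitely many critical values and limits along the tangency variety, and comparing these numbers tells whether an optimal solution exists.

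It is natural to ask for such a criterion when some variables must be integers. For rational data, attainment holds for linear objectives \cite{Meyer} and for quadratic ones, and the optimal value is rational; see \cite[Corollary~5.9]{AH} and its proof, and also \cite{DDM,DS}. Recent work on degree three concerns pure integer problems. Del Pia \cite{DelPia} characterized their unboundedness, and \cite{Wei,Cubic} study their complexity in three variables. There attainment is automatic, because the objective takes its values in a discrete set. With quartic objectives or quadratic constraints one can write down Diophantine equations directly, so that undecidability follows from \cite{Mat}, as in \cite{Jer}. A cubic objective with linear constraints offers no such direct encoding.

\subsection*{Contributions}
We show that the existence theory breaks down at degree three, and we measure the failure exactly. For cubic polynomials with rational coefficients on the sets $\N^p\times\R^q_+$ we prove the following.
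\begin{itemize}
\item A bounded function on $\R^n$ is the value function of such a problem if and only if it is upper semicomputable (Theorem~\ref{T:functions}).
\item A real number is the optimal value of such a problem if and only if it is upper semicomputable (Theorem~\ref{T:values}).
\item The existence of an optimal solution is $\Sigma^0_2$-complete, and so is the property that the solution set is nonempty and compact. This holds for positive objectives in a fixed number of variables (Theorem~\ref{T:existence}).
\item Existence remains undecidable when the optimal value is known to be zero (Theorem~\ref{T:known}).
\end{itemize}
Arbitrary mixed-integer semi-algebraic problems with rational data have no further finite optimal values, and their existence problem is no harder. Note that an oracle for the halting problem answers every question of the form ``is there a feasible point of value at most $r$?'' with $r$ rational. By the third statement, existence cannot be decided even with all these answers at hand.

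The main tool is Theorem~\ref{T:open}. It says that every effectively open subset of $\R^n$ is the projection of the set of zeros of a cubic that is nonnegative on its mixed-integer domain and is at least one over the complement. It matters that the value zero is attained and not merely approached.

Two ingredients have precedents. Bienstock, Del Pia and Hildebrand \cite{BDH} used the norm form of $\Q(\sqrt[3]2)$ to force irrational points with a rational cubic. Irrational scalars \cite{HT,HNP} and units of number fields \cite{Lip} have been used to define multiplication in additive structures; the definitions in \cite{HT,HNP} use alternating quantifiers, and \cite{Lip} assumes a divisibility predicate.

Our constructions need both integer and continuous variables, and we do not try to minimize their number. They do not settle Hilbert's tenth problem in degree three, nor the decidability of coercivity.

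Section~\ref{S2} collects preliminaries. Section~\ref{S3} proves the representation theorem. Section~\ref{S4} contains the main results, and Section~\ref{S5} gives examples.

\section{Preliminaries}\label{S2}

We write $\N=\{0,1,2,\dots\}$ and $\R_+=[0,+\infty)$. A \emph{mixed orthant} is a set $\Omega=\N^p\times\R_+^q$. A \emph{cubic} is a polynomial of degree at most three with rational coefficients.

\subsection{Norm forms}
For an integer $d\ge1$ let $\theta_d:=\sqrt[3]d$ and
$$N_d(a,b,c):=a^3+db^3+d^2c^3-3d\,abc.$$
With $\lambda_1:=a-\theta_db$ and $\lambda_2:=a-\theta_d^2c$ we have
\begin{equation}\label{factor}
N_d(a,b,c)=(a+\theta_db+\theta_d^2c)(\lambda_1^2-\lambda_1\lambda_2+\lambda_2^2).
\end{equation}
Consequently
\begin{equation}\label{lower}
N_d(a,b,c)\ge \tfrac a2(\lambda_1^2+\lambda_2^2)\qquad\text{for all } a,b,c\ge0 .
\end{equation}
We abbreviate $\theta:=\theta_2$ and $N:=N_2$.

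\begin{lemma}\label{L:norm}
Let $d=2$, and let $a\ge1$ and $b\ge0$ range over the integers.
\begin{enumerate}[{\rm (i)}]
\item For $c\in\N$ we have $N(a,b,c)\ge1$ and $|\lambda_1|+|\lambda_2|\ge(2(a+b+c))^{-1/2}$. The infimum of $|\lambda_1|+|\lambda_2|$ over all such triples is $0$.
\item For $c\in\R_+$ we have $N(a,b,c)\ge 1/(98a^3)$. The infimum of $N$ over all such triples is $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\theta$ is irrational, $\lambda_1\ne0$. By \eqref{lower}, the integer $N(a,b,c)$ is positive. As $\theta^2<2$, \eqref{factor} gives $1\le 2(a+b+c)(|\lambda_1|+|\lambda_2|)^2$. The last claim is Dirichlet's theorem on simultaneous approximation, applied to $1/\theta$ and $1/\theta^2$.

(ii) If $\theta b\le2a$, then
$$|\lambda_1|=\frac{|a^3-2b^3|}{a^2+a\theta b+\theta^2b^2}\ge\frac1{7a^2}.$$
Otherwise $|\lambda_1|>a$. The lower bound now follows from \eqref{lower}. There are arbitrarily large $b$ with $|a-\theta b|<1/b$ for some integer $a\ge1$. Taking $c=a/\theta^2$, we get $N=(2a+\theta b)\lambda_1^2\to0$.
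\end{proof}

\subsection{A number field}
Let $L:=\Q(\sqrt[3]2,\sqrt[3]3)\subset\R$. It has the basis $(\theta_d)_{d\in D}$ over $\Q$, where $D:=\{2^i3^j\mid 0\le i,j\le2\}$. This basis identifies the ring $\OO:=\Z[\sqrt[3]2,\sqrt[3]3]$ with $\Z^9$.

An affine function is \emph{$L$-affine} if its coefficients lie in $L$. A \emph{polyhedral function} is a maximum of finitely many $L$-affine functions. Sums and maxima of polyhedral functions are polyhedral.

Let $\omega:=e^{2\pi i/3}$. The field $L$ has one real embedding, the identity $\sigma_0$, and four pairs of complex embeddings. Choose representatives $\sigma_1,\dots,\sigma_4$ of these pairs with $\sigma_1(\theta)=\omega\theta$. Each $\sigma_i(\theta_d)$ equals $\theta_d$, $\omega\theta_d$ or $(-1-\omega)\theta_d$. Hence $\sigma_i(u)=A_i(u)+\omega B_i(u)$, where $A_i$ and $B_i$ are linear forms over $L$ in the nine coordinates of $u$. Put
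$$|u|_i:=|A_i(u)|+|B_i(u)|\qquad(i=0,\dots,4).$$
These are polyhedral functions of the coordinates, and $|u|_0=|u|$. From $|A+\omega B|^2=A^2-AB+B^2$ we get
\begin{equation}\label{compare}
|\sigma_i(u)|\le|u|_i\le2|\sigma_i(u)|.
\end{equation}
The norm of a nonzero $u\in\OO$ is a nonzero integer, so
\begin{equation}\label{product}
|u|\prod_{i=1}^4|\sigma_i(u)|^2\ge1,\quad\text{with equality if $u$ is a unit.}
\end{equation}
Let $U$ be the group of positive units of $\OO$ that lie in $1+2\OO$, and let
$$G:=\{c\in\R^5\mid \text{some } v\in1+2\OO \text{ satisfies } |v|_i<c_i \text{ for } i=0,\dots,4\}.$$

\begin{lemma}\label{L:units}
\begin{enumerate}[{\rm (i)}]
\item The group $U$ is dense in $(0,+\infty)$.
\item Every $c\in G$ has positive coordinates and satisfies $c_0(c_1c_2c_3c_4)^2>1$.
\item There is $\kappa\ge1$ such that $G$ contains every $c$ with positive coordinates and $c_0(c_1c_2c_3c_4)^2\ge\kappa$.
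\end{enumerate}
\end{lemma}

\begin{proof}
The group $U$ has finite index in the unit group of $\OO$. By Dirichlet's unit theorem, which holds for orders \cite[Chapter~I, \S\S7 and 12]{Neu}, the vectors $(\log|\sigma_i(v)|)_{1\le i\le4}$ with $v\in U$ form a lattice of rank four in $\R^4$.

(i) The group $U$ is not cyclic, and a subgroup of $(0,+\infty)$ that is not cyclic is dense.

(ii) This follows from \eqref{compare} and \eqref{product}, since $0\notin1+2\OO$.

(iii) Every large enough cube in $\R^4$ meets the lattice. So there is $\rho>2$ such that, for all $c_1,\dots,c_4>0$, some $v\in U$ satisfies $c_i/\rho\le|\sigma_i(v)|<c_i/2$ for $i=1,\dots,4$. Then $|v|_i<c_i$ for these $i$, and $|v|_0\le\rho^8(c_1c_2c_3c_4)^{-2}$. Any $\kappa>\rho^8$ will do.
\end{proof}

\subsection{Computability}
We refer to \cite{Soare} for the basic notions. Let $W_0,W_1,\dots$ be the standard list of the computably enumerable (c.e.) subsets of $\N$. The class $\Sigma^0_2$ consists of the sets $\{e\mid\exists i\,\forall j\ R(e,i,j)\}$ with $R$ decidable. Completeness refers to many-one reductions. We use three classical facts.
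\begin{enumerate}[{\rm (F1)}]
\item The first-order theory of the real field is decidable, also with real algebraic parameters. A nonempty semi-algebraic set defined over $\Q$ contains a point with algebraic coordinates \cite{BCR}.
\item Every c.e.\ subset of $\Z^k$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients (Davis, Putnam, Robinson and Matiyasevich; see \cite{Mat}).
\item The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete. In particular, it is not decidable with an oracle for the halting problem \cite[Chapter~IV]{Soare}.
\end{enumerate}

\begin{definition}
A subset of $\R^n$ is \emph{effectively open} if it is the union of a c.e.\ family of open boxes with rational endpoints. A function $\varphi\colon\R^n\to\R$ is \emph{upper semicomputable} if $\{(x,r)\mid\varphi(x)<r\}$ is effectively open. A real number $\lambda$ is \emph{upper semicomputable} if $\{r\in\Q\mid\lambda<r\}$ is c.e.
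\end{definition}

By (F1), an open semi-algebraic set defined over $\Q$ is effectively open, uniformly in its defining formula: one lists the rational boxes it contains.

\section{Representable sets}\label{S3}

\begin{definition}
A set $X\subset\R^n$ is \emph{representable} if there are a mixed orthant $\Omega$ and a cubic $f$, nonnegative on $\R^n\times\Omega$, such that
\begin{enumerate}[{\rm (a)}]
\item if $x\in X$, then $f(x,w)=0$ for some $w\in\Omega$;
\item if $x\notin X$, then $f(x,w)\ge1$ for all $w\in\Omega$.
\end{enumerate}
We then say that $f$ \emph{represents} $X$.
\end{definition}

\begin{lemma}\label{L:closure}
Representable sets are closed under finite intersections and under preimages by rational affine maps. If $X\subset\R^n\times\R^k$ is representable, then so are
$$\{x\mid\exists y\in\R^k,\ (x,y)\in X\},\qquad\{x\mid\exists y\in\Z^k,\ (x,y)\in X\},$$
and
\begin{equation}\label{side}
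\{x\mid\exists m\in\N^k,\ g(m)=0\text{ and }(x,m)\in X\},
\end{equation}
where $g$ is any cubic with integer coefficients that is nonnegative on $\N^k$.
\end{lemma}

\begin{proof}
For an intersection, add the representing cubics, using disjoint auxiliary variables. For a preimage, substitute. For the two projections, write $y=y^+-y^-$ with $y^\pm$ in $\R_+^k$ or in $\N^k$. For \eqref{side}, use $f(x,m,w)+g(m)$, and note that $g(m)<1$ implies $g(m)=0$.
\end{proof}

We shall use this lemma without further mention. The next two lemmas show that rational cubics can impose irrational linear inequalities.

\begin{lemma}\label{L:certificate}
For every $L$-affine function $\ell$ on $\R^n$ there is a cubic $C_\ell(x,t,y)$, with $y\in\R^{54}$, such that
\begin{enumerate}[{\rm (i)}]
\item $C_\ell(x,t,y)\ge t\,\ell(x)^2$ for all $x\in\R^n$, $t\ge0$ and $y\in\R^{54}_+$;
\item if $\ell(x)=0$ and $t\ge0$, then $C_\ell(x,t,y)=0$ for some $y\in\R_+^{54}$.
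\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\sum_{d\in D}\theta_d\ell_d$ with rational affine functions $\ell_d$. Let $y$ consist of variables $a_d,b_d,c_d,a'_d,b'_d,c'_d$ for $d\in D$, and put
\begin{align*}
C:={}&t\Big(\sum_d(a_d-a'_d)\Big)^2+\sum_d t\,(\ell_d-b_d+b'_d)^2\\
&+\sum_d N_d(t+a_d,b_d,c_d)+\sum_dN_d(t+a'_d,b'_d,c'_d).
\end{align*}
By \eqref{lower}, $N_d(t+a_d,b_d,c_d)\ge\frac t2(t+a_d-\theta_db_d)^2$, and similarly for the primed variables. We also have the identity
\begin{align*}
\ell={}&\sum_d(a_d-a'_d)+\sum_d\theta_d(\ell_d-b_d+b'_d)\\
&-\sum_d(t+a_d-\theta_db_d)+\sum_d(t+a'_d-\theta_db'_d).
\end{align*}
The Cauchy--Schwarz inequality gives $t\ell^2\le\gamma C$ for any integer $\gamma\ge37+\sum_d\theta_d^2$. So $C_\ell:=\gamma C$ satisfies (i).

Suppose that $\ell(x)=0$. Choose $b_d,b'_d\ge t$ with $b_d-b'_d=\ell_d(x)$. Put $a_d:=\theta_db_d-t\ge0$ and $c_d:=b_d/\theta_d$, and define $a'_d,c'_d$ in the same way. All the terms $N_d$ vanish by \eqref{factor}, and $\sum_d(a_d-a'_d)=\ell(x)=0$. Hence $C=0$.
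\end{proof}

\begin{lemma}\label{L:linear}
If $g_1$ and $g_2$ are polyhedral functions, then $\{x\mid g_1(x)>g_2(x)\}$ is representable.
\end{lemma}

\begin{proof}
We first represent a half-space $\{\ell>0\}$ with $\ell$ an $L$-affine function. Take integer variables $a\ge1$ and $b,c\ge0$, where $a$ stands for one plus a variable in $\N$. Take also real variables $r,s_1,s'_1,s_2,s'_2\ge0$. Put
$$t:=a+b+c,\qquad s:=s_1+s'_1+s_2+s'_2,$$
let $\lambda_1:=a-\theta b$ and $\lambda_2:=a-\theta^2c$, and consider the $L$-affine functions
$$\ell^{(0)}:=\ell(x)-r-s,\qquad \ell^{(i)}:=5\lambda_i-s_i+s'_i\quad(i=1,2).$$
Let $f:=C_{\ell^{(0)}}+C_{\ell^{(1)}}+C_{\ell^{(2)}}$, with the above $t$ in all three terms and with disjoint blocks of variables $y$. This cubic is nonnegative on its domain.

If $f<1$, then $|\ell^{(i)}|<t^{-1/2}$ for $i=0,1,2$. Lemma~\ref{L:norm}(i) gives
$$s>5(|\lambda_1|+|\lambda_2|)-2t^{-1/2}\ge\big(5/\sqrt2-2\big)t^{-1/2}>t^{-1/2}.$$
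Therefore $\ell(x)>r+s-t^{-1/2}>0$.

Conversely, let $\ell(x)>0$. By Lemma~\ref{L:norm}(i) we can choose $a,b,c$ with $5(|\lambda_1|+|\lambda_2|)<\ell(x)$. Let $s_i$ and $s'_i$ be the positive and negative parts of $5\lambda_i$, and let $r:=\ell(x)-s$. All three functions $\ell^{(i)}$ vanish, so $f=0$ for a suitable choice of the blocks $y$.

Next, $x$ lies in a union $\bigcup_{i=1}^k\{\ell_i>0\}$ if and only if there are $\beta,M\in\N^k$ with
$$\Big(\sum_i\beta_i-1\Big)^2+\sum_i\beta_iM_i=0\quad\text{and}\quad\ell_i(x)+M_i>0\ \text{ for all } i.$$
So this union is representable by \eqref{side}. Finally, if $g_1=\max_i\ell_i$ and $g_2=\max_j\ell'_j$, then $\{g_1>g_2\}=\bigcap_j\bigcup_i\{\ell_i-\ell'_j>0\}$.
\end{proof}

In particular, the set $G$ is representable. We now bound products from above. Adding a product to the objective would not do, since such a term is in general positive and destroys attainment. We use units instead.

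\begin{lemma}\label{L:products}
Let $g_1,\dots,g_k$ be nonnegative polyhedral functions on $\R^n$, where $k\ge2$. There are $\delta>0$ and a representable set $X$ such that
$$\{g_1\cdots g_k<\delta\}\subset X\subset\{g_1\cdots g_k<1\}.$$
\end{lemma}

\begin{proof}
It suffices to find $\delta_k>0$ and a representable set $Q_k\subset\R^k$ with two properties:
\begin{itemize}
\item $|b_1\cdots b_k|<1$ for all $b\in Q_k$;
\item $Q_k$ contains every $b$ with positive coordinates and $b_1\cdots b_k<\delta_k$.
\end{itemize}
Indeed, $X:=\{x\mid\exists b\in Q_k,\ g_i(x)<b_i\text{ for all }i\}$ is then as required.

\emph{Step 1.} For $m\in\N^3$ with $m_0\ge1$ put $u:=m_0+m_1\theta+m_2\theta^2$, so that $N(m)=u|\sigma_1(u)|^2$. Let $E$ be the set of $(a,b)\in\R^2$ for which some such $m$ satisfies
$$N(m)=1,\qquad|a|<u,\qquad|b|<|u|_1.$$
By Lemma~\ref{L:norm}(i), $N(m)-1\ge0$ for all these $m$. Hence $E$ is representable by Lemma~\ref{L:linear} and \eqref{side}. By \eqref{compare},
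\begin{equation}\label{E1}
(a,b)\in E\ \Longrightarrow\ |a|\,b^2<4.
\end{equation}
The number $1+\theta+\theta^2$ lies between $1$ and $4$, and $N(1,1,1)=1$. So each of its powers is an admissible $u$. For $T\ge1$, one of these powers satisfies $T<u<4T$, and then $|u|_1\ge u^{-1/2}>\frac12T^{-1/2}$. Thus
\begin{equation}\label{E2}
T\ge1,\quad|a|\le T,\quad|b|\le\tfrac12T^{-1/2}\ \Longrightarrow\ (a,b)\in E.
\end{equation}

\emph{Step 2.} Let $E'$ be the set of $(a,b)$ for which there are $\tau,T'\in\R$ with
$$(a,\tau)\in E,\qquad(T',\tau,\tau,1,1)\in G,\qquad(T',b)\in E.$$
On $E'$ we have $|a|\tau^2<4$, $T'\tau^4>1$ and $T'b^2<4$, by \eqref{E1} and Lemma~\ref{L:units}(ii). Hence $|b|<2\tau^2$ and $|ab|<8$.

Put $\eta:=1/(8\sqrt\kappa)$. For every $T\ge1$ we have $(T,\eta/T)\in E'$. To see this, take $\tau:=\frac12T^{-1/2}$ and $T':=16\kappa T^2$, and apply \eqref{E2} and Lemma~\ref{L:units}(iii).

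\emph{Step 3.} For $(b_1,b_2)\in\R^2$ write $\mu:=\max\{|b_1|,|b_2|\}$ and $\nu:=\min\{|b_1|,|b_2|\}$. Let $Q_2$ be the set of $(b_1,b_2)$ such that $8\mu<a$ and $\nu<b$ for some $(a,b)\in E'$. The inequality $\nu<b$ reads $|b_1|+|b_2|<b+\mu$, so $Q_2$ is representable. On $Q_2$ we have $8|b_1b_2|<ab<8$.

Choose $\delta_2>0$ with $8\delta_2+\sqrt{\delta_2}<\eta$. If $\mu\nu<\delta_2$, then $\nu(8\mu+1)<\eta$. Taking $a:=8\mu+1$ and $b:=\eta/a$, we see that $(b_1,b_2)\in Q_2$.

\emph{Step 4.} For $k\ge3$, let $Q_k$ be the set of $b\in\R^k$ for which there are $c_1,c_2,c_3\in\R$ with
$$(b_1,c_1),\ (b_2,c_2)\in Q_2,\qquad(1,c_1,c_2,c_3,1)\in G,\qquad(c_3,b_3,\dots,b_k)\in Q_{k-1}.$$
On $Q_k$ we have $|b_1b_2|<1/(c_1c_2)<c_3$, whence $|b_1\cdots b_k|<1$. Conversely, let $b$ have positive coordinates, with product less than $\delta_k:=\delta_{k-1}\delta_2^2/(4\sqrt\kappa)$. Then $c_1:=\delta_2/(2b_1)$, $c_2:=\delta_2/(2b_2)$ and $c_3:=\sqrt\kappa/(c_1c_2)$ show that $b\in Q_k$.
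\end{proof}

The idea of the next lemma is geometric. Points of $\OO^2$ that have small height, and are close to each other relative to their distance from the origin, must lie on one line through the origin. Collinearity then expresses multiplication.

\begin{lemma}\label{L:mult}
There is a representable set $M\subset\R^3$ such that
$$M\cap\Z^3=\{(x,y,z)\in\Z^3\mid z=xy\}.$$
\end{lemma}

\begin{proof}
For $\bp=(u,v)\in\OO^2$ put $|\bp|_i:=|u|_i+|v|_i$, and define
$$\Pi(\bp,\bp'):=|\bp|_0\,|\bp'-\bp|_0\prod_{i=1}^4\big(|\bp|_i\,|\bp'|_i\big)^2.$$
This is a product of $18$ nonnegative polyhedral functions of the coordinates. The element $\Delta:=\det(\bp,\bp')=\det(\bp,\bp'-\bp)$ of $\OO$ satisfies $|\Delta|\le|\bp|_0|\bp'-\bp|_0$ and $|\sigma_i(\Delta)|\le|\bp|_i|\bp'|_i$. By \eqref{product},
\begin{equation}\label{collinear}
\Pi(\bp,\bp')<1\ \Longrightarrow\ \det(\bp,\bp')=0.
\end{equation}
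On the other hand, for $y\in\Z$ and $\varepsilon,\varepsilon'\in U$, \eqref{compare} and \eqref{product} give
\begin{equation}\label{small}
\Pi\big(\varepsilon(1,y),\varepsilon'(1,y)\big)\le2^{16}(1+|y|)^{18}\,\frac{|\varepsilon'-\varepsilon|}{\varepsilon'}.
\end{equation}

Given $\bp_0,\bp_1,\bp_2\in\OO^2$, write $(\alpha,\beta):=\bp_1-\bp_0$ and $(\xi,\zeta):=\bp_2-\bp_0$. Consider the seven quantities
\begin{gather*}
4|z-\zeta|,\qquad4|\zeta|\,|1-\alpha|,\qquad4|\xi|\,|\beta-y|,\qquad4|y|\,|\xi-x|,\\
\Pi(\bp_0,\bp_1),\qquad\Pi(\bp_0,\bp_2),\qquad\Pi(\bp_1,\bp_2).
\end{gather*}
By Lemmas~\ref{L:linear} and \ref{L:products}, there are $\delta>0$ and a representable set $X\subset\R^3\times\R^{54}$ with two properties. All seven quantities are less than $1$ on $X$, and $X$ contains every point at which they are all less than $\delta$. Let $M$ be the set of $(x,y,z)$ such that $(x,y,z,\bp_0,\bp_1,\bp_2)\in X$ for some $\bp_0,\bp_1,\bp_2\in\OO^2$. Then $M$ is representable.

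Let $(x,y,z)\in M\cap\Z^3$. By \eqref{collinear}, the three determinants $\det(\bp_i,\bp_j)$ vanish. So does $\det(\bp_1-\bp_0,\bp_2-\bp_0)$, that is, $\alpha\zeta=\beta\xi$. Therefore
$$z-xy=(z-\zeta)+\zeta(1-\alpha)+\xi(\beta-y)+y(\xi-x).$$
Each of the four terms is less than $1/4$ in absolute value. Hence the integer $z-xy$ is zero.

Conversely, let $x,y\in\Z$ and $z=xy$. By Lemma~\ref{L:units}(i), there is a sequence of triples $\varepsilon_0,\varepsilon_1,\varepsilon_2\in U$ along which
$$\varepsilon_0\to+\infty,\qquad\varepsilon_1-\varepsilon_0\to1,\qquad\varepsilon_2-\varepsilon_0\to x.$$
Put $\bp_j:=\varepsilon_j(1,y)$. Then $(\alpha,\beta,\xi,\zeta)\to(1,y,x,z)$. Together with \eqref{small}, this shows that all seven quantities tend to zero. So $(x,y,z)\in M$.
\end{proof}

\begin{lemma}\label{L:ce}
For every c.e.\ set $W\subset\Z^k$ there is a representable set $X\subset\R^k$ with $X\cap\Z^k=W$.
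\end{lemma}

\begin{proof}
Apply (F2) and introduce a new unknown for each product. Then $W$ is a projection of the set of integer solutions of a finite system of equations $z=xy$ and $\ell=0$, where each $\ell$ is affine with integer coefficients. Replace the former by $(x,y,z)\in M$ and the latter by $|\ell|<1$. Then project along the auxiliary integer unknowns.
\end{proof}

\begin{theorem}\label{T:open}
A subset of $\R^n$ is representable if and only if it is effectively open.
\end{theorem}

\begin{proof}
Suppose that $f$ represents $X$. Then $X$ is the union of the open semi-algebraic sets $\{x\mid f(x,w)<1\}$, where $w$ runs through the rational points of $\Omega$. So $X$ is effectively open.

Conversely, let $X$ be the union of a c.e.\ family of rational open boxes. To $m=(a,a',b,b')\in\Z^{4n}$ associate the set
$$B_m:=\{x\in\R^n\mid a_i+\theta a'_i<x_i<b_i+\theta b'_i\ \text{ for all } i\}.$$
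Let $W$ consist of those $m$ for which $B_m$ is contained in a box of the family. This set is c.e. Since $\Z+\theta\Z$ is dense in $\R$, we have $X=\bigcup_{m\in W}B_m$. By Lemma~\ref{L:ce}, $W=X'\cap\Z^{4n}$ with $X'$ representable. Thus
$$X=\{x\mid\exists m\in\Z^{4n},\ m\in X'\text{ and }x\in B_m\},$$
which is representable by Lemma~\ref{L:linear}.
\end{proof}

\section{Results}\label{S4}

Let $f\colon\R^n\to\R\cup\{+\infty\}$ be a lower semi-continuous semi-algebraic function and let $S\subset\R^n$ be a closed semi-algebraic set, both given by formulas with rational coefficients. Consider the problem
\begin{equation}\label{P}
\text{minimize } f(x)\quad\text{subject to}\quad x\in S,\quad x_1,\dots,x_p\in\Z.\tag{P}
\end{equation}
The case $p=0$ is the setting of \cite{LLP}. An optimal solution is required to have a finite value. We call \eqref{P} a \emph{cubic problem} if $f$ is a cubic and $S=\R^n_+$, so that the feasible set is a mixed orthant.

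\subsection{Value functions}

\begin{theorem}\label{T:functions}
For a bounded function $\varphi\colon\R^n\to\R$, the following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item There are a mixed orthant $\Omega$ and a cubic $F$ with $\varphi(x)=\inf_{w\in\Omega}F(x,w)$ for all $x\in\R^n$.
\item The same holds with a rational polynomial $F$ of arbitrary degree.
\item The function $\varphi$ is upper semicomputable.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), the set $\{(x,r)\mid\varphi(x)<r\}$ is the union of the sets $\{(x,r)\mid F(x,w)<r\}$ over the rational points $w\in\Omega$. This gives (iii).

Assume (iii). After a rational affine change of the values, we may suppose that $0\le\varphi\le1$. By Theorem~\ref{T:open}, some cubic $f(x,r,w)$ represents $\{(x,r)\mid\varphi(x)<r\}$. Regard $r\ge0$ as one more continuous variable and put
$$F(x,r,w):=r+f(x,r,w).$$
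If $r>\varphi(x)$, the minimum of $F$ over $w$ is $r$. If $0\le r\le\varphi(x)$, then $F\ge1\ge\varphi(x)$. Hence $\inf_{r,w}F(x,r,w)=\varphi(x)$.
\end{proof}

\subsection{Optimal values}

\begin{theorem}\label{T:values}
For a real number $\lambda$, the following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $\lambda$ is the optimal value of a cubic problem.
\item $\lambda$ is the optimal value of a problem \eqref{P}.
\item $\lambda$ is upper semicomputable.
\end{enumerate}
Moreover, there are one mixed orthant $\Omega$ and one cubic $F$ such that the numbers $\inf_{w\in\Omega}F(e,w)$, $e\in\N$, are exactly the upper semicomputable numbers in $[0,1]$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii) and let $r\in\Q$. Then $\lambda<r$ if and only if, for some $z\in\Z^p$, there is a point $(z,y)\in S$ with $f(z,y)<r$. For given $z$ and $r$ this is decidable by (F1). So (iii) holds.

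We next prove the last statement. List $\Q\cap[0,1]$ effectively as $r_0,r_1,\dots$, and put
$$\lambda_e:=\inf\big(\{1\}\cup\{r_i\mid i\in W_e\}\big).$$
These are exactly the upper semicomputable numbers in $[0,1]$. Define $\varphi(x):=\lambda_e$ if $|x-e|<\frac12$ for some $e\in\N$, and $\varphi(x):=1$ otherwise. Then
$$\{(x,r)\mid\varphi(x)<r\}=\{r>1\}\cup\bigcup_{e\in\N}\ \bigcup_{i\in W_e}\big(e-\tfrac12,e+\tfrac12\big)\times(r_i,+\infty)$$
is effectively open. Theorem~\ref{T:functions} provides $F$ and $\Omega$. Adding an integer constant to $F(e,\cdot)$ shows that (iii) implies (i).
\end{proof}

\subsection{Existence of optimal solutions}

\begin{theorem}\label{T:existence}
There are a mixed orthant $\Omega$ and a cubic $h$, positive on $\N\times\Omega$, with the following properties for every $e\in\N$.
\begin{enumerate}[{\rm (i)}]
\item If $W_e$ is finite, the set of minimizers of $h(e,\cdot)$ on $\Omega$ is nonempty and compact.
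\item If $W_e$ is infinite, the infimum of $h(e,\cdot)$ on $\Omega$ is $0$ and is not attained.
\end{enumerate}
Consequently, the properties ``there is an optimal solution'' and ``the set of optimal solutions is nonempty and compact'' are $\Sigma^0_2$-complete. This is true for the class of all problems \eqref{P}, and also for the cubic problems $h(e,\cdot)$.
\end{theorem}

\begin{proof}
The set
$$Y:=\{(e,a,j)\in\N^3\mid1\le a\le|W_e|+1,\ j\ge100a^3\}$$
is c.e.; here $|W_e|$ may be infinite. By Lemma~\ref{L:ce}, some cubic $f(e,a,j,w)$, with $w$ in a mixed orthant $\Omega'$, represents a set whose integer points are those of $Y$. We take as variables $a,b,j\in\N$, $c,y\in\R_+$ and $w\in\Omega'$, and put
\begin{align*}
T&:=2+a+b+c+j+\textstyle\sum_iw_i,\\
h&:=f(e,a,j,w)+N(a,b,c)+Ty^2-2y.
\end{align*}
This is a cubic. Note that $Ty^2-2y\ge-1/T\ge-1/2$, with equality in the first inequality for $y=1/T$.

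If $(e,a,j)\notin Y$, then $f\ge1$, and so $h\ge1/2$. If $(e,a,j)\in Y$, then Lemma~\ref{L:norm}(ii) gives
$$h\ge\frac1{98a^3}-\frac1{100a^3}>0.$$
Thus $h$ is positive.

Call $(a,b,c)\in\N^2\times\R_+$ \emph{admissible} if $1\le a\le|W_e|+1$. For an admissible triple we can take $j=100a^3$, choose $w$ with $f=0$, and set $y=1/T$. This gives a feasible point at which
\begin{equation}\label{reach}
h=N(a,b,c)-1/T.
\end{equation}

If $W_e$ is infinite, every triple with $a\ge1$ is admissible. By \eqref{reach} and Lemma~\ref{L:norm}(ii), the infimum of $h$ is $0$. This proves (ii).

Suppose that $W_e$ is finite. By \eqref{lower}, $N$ is coercive on the closed set of admissible triples, so it attains a minimum $\mu$ there. We have $\mu\le N(1,1,\frac23)=\frac5{27}<\frac12$. By \eqref{reach}, there is $T_0>0$ such that the closed set
$$K:=\{h\le\mu-1/T_0\}$$
of feasible points is nonempty. On $K$ we have $h<1/2$. Hence $(e,a,j)\in Y$, and so $N(a,b,c)\ge\mu$. It follows that
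$$-1/T\le Ty^2-2y\le-1/T_0\qquad\text{on } K.$$
Therefore $T\le T_0$ and $y\le2/T\le1$. Since $T$ bounds all the variables other than $y$, the set $K$ is compact. This proves (i).

By (F3), both properties are $\Sigma^0_2$-hard. It remains to see that they belong to $\Sigma^0_2$ for all problems \eqref{P}. If \eqref{P} has an optimal solution, then by (F1) it has one with the same integer part and with algebraic coordinates. So \eqref{P} has an optimal solution if and only if there is an algebraic feasible point $x^*$ of finite value such that, for every $z\in\Z^p$,
$$\forall y\quad\big[(z,y)\in S\ \Longrightarrow\ f(z,y)\ge f(x^*)\big].$$
For given $x^*$ and $z$ this is decidable by (F1). The set of optimal solutions is closed, so it is compact exactly when it is bounded. To express this, quantify existentially also over $R\in\N$, and require the inequality to be strict when $\|(z,y)\|>R$.
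\end{proof}

\begin{corollary}
There is no function $B\colon\N\to\N$, computable with an oracle for the halting problem, such that $h(e,\cdot)$ has a minimizer of norm at most $B(e)$ whenever it has a minimizer.
\end{corollary}

\begin{proof}
Given $B(e)$, we can compute by (F1) the minimum of $h(e,\cdot)$ over the points of $\Omega$ of norm at most $B(e)$. One oracle query tells whether some rational point of $\Omega$ has a smaller value. This would decide whether $W_e$ is finite, contrary to (F3).
\end{proof}

Knowing the optimal value does not make the existence problem decidable.

\begin{theorem}\label{T:known}
For every c.e.\ set $W\subset\N$ there are a mixed orthant $\Omega$ and a cubic $h$ such that $\inf_{w\in\Omega}h(e,w)=0$ for all $e\in\N$, and this infimum is attained if and only if $e\in W$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L:ce} to the set $\{(e,a)\in\N^2\mid a\ge1\text{ or }e\in W\}$, and let $f(e,a,w)$ be a representing cubic. Put
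$$h:=f(e,a,w)+N(a,b,c),\qquad a,b\in\N,\quad c\in\R_+.$$
Then $h\ge0$. By Lemma~\ref{L:norm}(ii), the points with $a\ge1$ give positive values with infimum $0$. A zero of $h$ must therefore have $a=0$ and $f=0$, which forces $e\in W$. Conversely, if $e\in W$, we obtain a zero with $a=b=c=0$.
\end{proof}

\section{Examples}\label{S5}

\begin{example}
By Lemma~\ref{L:norm}(ii), the cubic
$$(1+a)^3+2b^3+4c^3-6(1+a)bc$$
has infimum $0$ on $\N^2\times\R_+$ and does not attain it. So two integer variables and one continuous variable already suffice for attainment to fail in degree three.
\end{example}

\begin{example}
One integer variable does not suffice; compare \cite[Section~3]{DS}. Let a cubic $f(z,y)$ have a finite infimum $\lambda$ on $\N\times\R_+^q$. For real $z\ge0$ put $v(z):=\inf_{y\ge0}f(z,y)$. By \cite{ABS}, this infimum is attained whenever it is finite.

Suppose that $\lambda$ is not attained. Then $v>\lambda$ on $\N$, and $v(z)\to\lambda$ along an unbounded sequence of integers. Being semi-algebraic, $v$ is then finite and strictly decreasing to $\lambda$ on some half-line $[z_0,+\infty)$. Hence $f$ is bounded from below on the polyhedron $[z_0,+\infty)\times\R^q_+$ and has no minimizer there. This contradicts \cite{ABS}.
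\end{example}

\begin{example}
By Theorem~\ref{T:functions}, the function $\sin x$ is the value function of a parametric cubic problem. So is every bounded upper semi-continuous semi-algebraic function defined over $\Q$. By Theorem~\ref{T:values}, the number $\pi$ is the optimal value of a cubic problem.
\end{example}

\begin{example}
Let $W\subset\N$ be c.e.\ and undecidable, and let $\lambda:=-\sum_{e\in W}4^{-e}$. This number is upper semicomputable but not computable. By Theorem~\ref{T:values}, it is the infimum of a cubic $f$ on a mixed orthant $\Omega$. Put
$$\psi(k):=\min\{f(w)\mid w\in\Omega,\ \|w\|\le k\}.$$
For $p=0$, the analogous function in \cite{LLP} is semi-algebraic, so it approaches a finite limit at a polynomial rate. Here no computable sequence of rational numbers $\eta_k\to0$ satisfies $\psi(k)-\lambda\le\eta_k$ for all large $k$. Indeed, the numbers $\psi(k)$ are computable from $k$, so such a sequence would make $\lambda$ computable.
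\end{example}

\end{document}
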